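# A SHORT PROOF OF THE BONNANS–POTRA CONVERGENCE THEOREM FOR INFEASIBLE PATH FOLLOWING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the theorem of Bonnans and Potra on the iterates of infeasible path following algorithms. The problem is a monotone horizontal linear complementarity problem with a strictly complementary solution. The iterates are assumed to stay in a large neighborhood of the infeasible central path, with summable path parameters. They are shown to converge if they eventually lie in the small neighborhood of radius $1/4$ and the steplengths are at most one, or if the product of steplength and centering parameter tends to zero. When the sum of these products is infinite, the limit is the shifted analytic center. Both cases are derived from one descent inequality. Two examples show that the restrictions on the radius and on the steplength in the first case cannot simply be dropped.

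*Key words.* Linear complementarity problem, infeasible central path, convergence of iterates, shifted analytic center.

## 1. Introduction.

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We are concerned with the horizontal linear complementarity problem

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge 0, \tag{1.1}$$

under the monotonicity assumption

$$Qu+Rv=0\quad\Longrightarrow\quad u^Tv\ge 0. \tag{1.2}$$

When (1.1) has many solutions, an interior point method may drive the residuals to zero while its iterates fail to converge. For linear programming, sufficient conditions for convergence of the iterates were found by Tapia, Zhang and Ye (1995) and by Gonzaga and Tapia (1997). Bonnans and Gonzaga (1996) treated feasible algorithms for (1.1). The main result of Bonnans and Potra (1997), their Theorem 4.13, covers a generic infeasible algorithm. Our purpose is to give a simpler proof of that theorem. We refer to their paper as BP.

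We keep the strategy of BP, which goes back to Bonnans and Gonzaga: a barrier function of the large variables decreases along the iterates, up to a summable error. The barrier function, the descent direction and the concluding compactness argument are those of BP. Nearly all of the work in BP goes into proving the decrease, and we replace that part by two observations.

First, the Newton system need not be solved or estimated. The algorithm keeps both the old and the new point in a neighborhood of the path, and this alone puts the displacement of the large variables close to the null space of $Q$. Its component in that null space is read off from a single identity. This replaces the reduction to standard form, the bounds on the Newton direction and the calculus of scaled projections (BP, Proposition 3.4 and Lemmas 3.5, 4.4, 4.5, 4.7 and 4.8).

Second, the descent direction need not be compared with the Newton direction of the barrier function. In the metric of the current iterate it is exactly the negative gradient, and the Cauchy–Schwarz inequality bounds its length. This removes the perturbation lemma of Gonzaga and Tapia and the auxiliary proximity measure (BP, Lemmas 4.6 and 4.10). One short computation then replaces the separate descent arguments for the two hypotheses of the theorem (BP, Lemmas 4.11 and 4.12).

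We know of no earlier proof that dispenses with this apparatus. Ours uses only elementary linear algebra and calculus. It also gives slightly more: summability of the path parameters replaces R-linear convergence, and the two hypotheses become special cases of one explicit inequality.

The algorithm is recalled in §2, and the whole proof is in §3. The examples in §4 concern the hypotheses and are not used in the proof.

**Conventions.** Products, quotients and inequalities of vectors are taken componentwise, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean norm. We write $y=O(t)$ if $\|y\|\le Ct$, and $y\approx t$ if $C^{-1}te\le y\le Cte$. The constant $C$ may depend on the problem, the starting point and the parameter $\nu$ below, but not on the current point or step.

## 2. The generic algorithm.

Fix a starting point $w^0=(x^0,s^0,\tau_0)>0$ and put $a=(b-Qx^0-Rs^0)/\tau_0$. We consider triplets $w=(x,s,\tau)>0$ such that

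$$Qx+Rs=b-\tau a,\qquad \tau\le\tau_0, \tag{2.1}$$

and for each of them we write

$$p=\frac{xs}{\tau},\qquad m=\min_i p_i.$$

The infeasible central path is given by $p=e$. For $0<\nu<1$, the large neighborhood $\mathscr V_\nu$ consists of the triplets with $\nu e\le p\le\nu^{-1}e$. For $\alpha>0$, the small neighborhood $\mathscr N_\alpha$ consists of those with $\|p-e\|\le\alpha$.

A step from $w$, with centering parameter $\gamma\in[0,1]$ and steplength $\theta>0$, uses the solution $(u,v)$ of the Newton system

$$su+xv=\gamma\tau e-xs,\qquad Qu+Rv=(1-\gamma)\tau a, \tag{2.2}$$

and leads to the point $w^\#$ given by

$$x^\#=x+\theta u,\qquad s^\#=s+\theta v,\qquad \tau_\#=(1-\theta+\theta\gamma)\tau. \tag{2.3}$$

Note that $\tau_\#\le\tau$. The generic infeasible path following algorithm of BP is the following.

**ALGORITHM (GIPFA).** Start from $w^0\in\mathscr V_\nu$. For $k=0,1,\dots$, obtain $w^{k+1}$ from $w^k=(x^k,s^k,\tau_k)$ by (2.2)–(2.3), with any parameters $\gamma_k,\theta_k$ for which $w^{k+1}\in\mathscr V_\nu$.

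A run that reaches $\tau=0$ has solved (1.1) and stops, so we consider only infinite runs with all $\tau_k>0$.

## 3. Convergence of the iterates.

Throughout this section we assume that (1.1) has a strictly complementary solution, that is, a solution $(\bar x,\bar s)$ with $\bar x+\bar s>0$. Three lemmas lead to the main result, Theorem 3.4.

**The size of the variables.** As in Bonnans and Gonzaga (1996), for each $i$ with $\bar s_i>0$ we exchange $x_i$ with $s_i$, and the $i$th column of $Q$ with that of $R$. This affects neither (1.2) nor the algorithm. We may therefore assume that

$$\bar x>0,\qquad \bar s=0,\qquad Q\bar x=b.$$

Any solution $(x,s)$ satisfies $0\le(x-\bar x)^Ts=-\bar x^Ts$, so that $s=0$. Hence the strictly complementary solutions are the pairs $(x,0)$ with $x$ in

$$F=\{x>0:\ Qx=b\}.$$

Let $L$ be the null space of $Q$. Fix any pair $(\tilde x,\tilde s)$ with $Q\tilde x+R\tilde s=a$, for instance $(\bar x-x^0,-s^0)/\tau_0$. The shifted barrier function and its gradient are

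$$\pi(x)=-\sum_{i=1}^n\log x_i-\tilde s^Tx,\qquad \nabla\pi(x)=-x^{-1}-\tilde s.$$

The *shifted analytic center* is the pair $(x^*,0)$, where $x^*$ minimizes $\pi$ over $F$. Since $\pi$ is strictly convex, a point of $F$ at which $\nabla\pi$ is orthogonal to $L$ is the unique minimizer.

Both parts of the first lemma are known. Part (i) is Lemma 4.1 of BP, a bound of the type introduced by Güler and Ye (1993). Part (ii) is an instance of Proposition 3.3 of BP, credited there to Monteiro and Tsuchiya (1996). We include direct proofs.

**LEMMA 3.1.** *If $(x,s,\tau)\in\mathscr V_\nu$, then*

(i) *$x\approx1$, $s\approx\tau$ and $Qx=b+O(\tau)$;*

(ii) *$y^Ts=-\tau\,y^T\tilde s$ for all $y\in L$.*

PROOF. Put $t=\tau/\tau_0\in(0,1]$ and $\hat x=tx^0+(1-t)\bar x$, so that $\hat x\approx1$. The pairs $(x,s)$ and $(\hat x,ts^0)$ both satisfy the equation in (2.1). By (1.2) we have $(x-\hat x)^T(s-ts^0)\ge0$, that is,

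$$t\,x^Ts^0+\hat x^Ts\le x^Ts+t\,\hat x^Ts^0=O(\tau).$$

Hence $x=O(1)$ and $s=O(\tau)$. The lower bounds follow from $xs\ge\nu\tau e$, and (2.1) gives $Qx=b+O(\tau)$.

For $y\in L$ and every real $\lambda$,

$$Q(x-\bar x+\tau\tilde x+\lambda y)+R(s+\tau\tilde s)=0.$$

By (1.2), the affine function $\lambda\mapsto(x-\bar x+\tau\tilde x+\lambda y)^T(s+\tau\tilde s)$ is nonnegative on $\mathbb R$. Its slope is therefore zero, which is (ii). □

**The Newton step as a gradient step.** To each $w\in\mathscr V_\nu$ we attach the inner product

$$\langle y,z\rangle_w=\sum_{i=1}^n\frac{s_i}{\tau x_i}\,y_iz_i.$$

By Lemma 3.1(i), its norm $\|\cdot\|_w$ is equivalent to the Euclidean norm, uniformly in $w$. Let $l=l(w)$ be the negative gradient of $\pi$ along $L$ for this inner product. In other words, $l$ is the unique vector of $L$ such that

$$\langle l,y\rangle_w=y^T(x^{-1}+\tilde s)\qquad\text{for all }y\in L. \tag{3.1}$$

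By Lemma 3.1(ii), the right-hand side equals $(y/x)^T(e-p)$. Taking $y=l$ and writing $h=l/x$, we obtain

$$m\|h\|^2\le\sum_{i=1}^np_ih_i^2=\|l\|_w^2=h^T(e-p)\le\|h\|\,\|p-e\|. \tag{3.2}$$

In particular $\|h\|\le\|p-e\|/m$, and so $l=O(1)$.

The next lemma is related to the weighted least squares description of the affine scaling step in Ye and Anstreicher (1993). Its proof is short because it uses the fact that the new point lies in $\mathscr V_\nu$.

**LEMMA 3.2.** *If a step (2.2)–(2.3) leads from $w\in\mathscr V_\nu$ to $w^\#\in\mathscr V_\nu$, then*

$$x^\#=x+\theta\gamma\,l+O(\tau).$$

PROOF. Let $d=x^\#-x$. Multiplying the first equation of (2.2) by $\theta/(\tau x)$ gives

$$\frac{s}{\tau x}\,d=\theta\gamma\,x^{-1}-\frac{s^\#-(1-\theta)s}{\tau}.$$

Take the scalar product with $y\in L$, and apply Lemma 3.1(ii) to $w$ and to $w^\#$. Since $\tau_\#-(1-\theta)\tau=\theta\gamma\tau$, we get

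$$\langle d,y\rangle_w=\theta\gamma\,y^T(x^{-1}+\tilde s)=\langle\theta\gamma\,l,y\rangle_w.$$

Thus $\theta\gamma\,l$ is the point of $L$ nearest to $d$ in the norm $\|\cdot\|_w$. Lemma 3.1(i), applied to $w$ and to $w^\#$, gives $Qd=O(\tau)$. If $Q^+$ denotes the pseudoinverse of $Q$, then $d-Q^+Qd\in L$, and therefore

$$\|d-\theta\gamma\,l\|_w\le\|Q^+Qd\|_w=O(\tau).\qquad\square$$

**Descent of the shifted barrier function.** We use the elementary bound

$$t-\log(1+t)\le\frac{t^2}{2}+\frac{|t|^3}{3(1-|t|)}\le\frac23\,t^2\qquad\text{for }|t|\le\frac13, \tag{3.3}$$

which follows from the power series of the logarithm.

**LEMMA 3.3.** *Let $w\in\mathscr V_\nu$, and let $\rho\ge0$ satisfy*

$$3\rho\,\max\{\|p-e\|,\tfrac14\}\le m. \tag{3.4}$$

*Then $x+\rho l\ge\frac23x$ and*

$$\pi(x+\rho l)\le\pi(x)-\frac{\rho}{9}\,\|l\|_w^2.$$

PROOF. By (3.2) and (3.4),

$$\rho\|h\|\le\frac13,\qquad \rho\|h\|^2\le\frac43\,m\|h\|^2\le\frac43\,\|l\|_w^2.$$

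The first inequality gives $x+\rho l=x(e+\rho h)\ge\frac23x$, and it allows us to apply (3.3) to each $\rho h_i$. Using also (3.1) with $y=l$, we find

$$\pi(x+\rho l)-\pi(x)\le-\rho\,l^T(x^{-1}+\tilde s)+\frac23\rho^2\|h\|^2\le-\rho\|l\|_w^2+\frac89\rho\|l\|_w^2.\qquad\square$$

We can now prove the theorem of Bonnans and Potra. They assume that $\tau_k\to0$ R-linearly, which implies the summability required here.

**THEOREM 3.4.** *Assume that (1.2) holds and that (1.1) has a strictly complementary solution. Let $\{w^k\}$ be generated by GIPFA, with $\sum_k\tau_k<\infty$. Suppose that, for all large $k$, inequality (3.4) holds with $w=w^k$ and $\rho=\theta_k\gamma_k$. This is the case under either of the following conditions:*

(i) *for all large $k$, $\theta_k\le1$ and $w^k\in\mathscr N_\alpha$, where $\alpha\le1/4$;*

(ii) *$\theta_k\gamma_k\to0$.*

*Then $\{(x^k,s^k)\}$ converges to a strictly complementary solution of (1.1). If $\sum_k\theta_k\gamma_k=\infty$, the limit is the shifted analytic center.*

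PROOF. Write $\rho_k=\theta_k\gamma_k$ and $l^k=l(w^k)$. Under (i), the left side of (3.4) is at most $3/4$ and the right side is at least $3/4$. On $\mathscr V_\nu$ we have $m\ge\nu$ and $\|p-e\|\le\sqrt n/\nu$, so (3.4) also holds whenever

$$\rho_k\le\frac{\nu^2}{3\sqrt n}. \tag{3.5}$$

This covers (ii).

By Lemma 3.1(i), $s^k\to0$, the points $x^k$ stay in a compact subset of the open positive orthant, and all their limit points lie in $F$. By Lemma 3.2,

$$x^{k+1}=x^k+\rho_kl^k+O(\tau_k). \tag{3.6}$$

If $\sum_k\rho_k<\infty$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ because $l^k=O(1)$. Hence $\{x^k\}$ converges to a point of $F$.

Suppose now that $\sum_k\rho_k=\infty$. For large $k$, the components of $x^{k+1}$ and of $x^k+\rho_kl^k\ge\frac23x^k$ are bounded away from zero. So $\nabla\pi$ is uniformly bounded on the segment joining these two points. By (3.6) and Lemma 3.3, there is a constant $C$ such that, for all large $k$,

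$$\pi(x^{k+1})\le\pi(x^k)-\frac{\rho_k}{9}\,\|l^k\|_{w^k}^2+C\tau_k.$$

The bounded sequence $\pi(x^k)+C\sum_{j\ge k}\tau_j$ thus decreases by at least $\rho_k\|l^k\|_{w^k}^2/9$ at each such step. It follows that $\pi(x^k)$ converges and that $\sum_k\rho_k\|l^k\|_{w^k}^2<\infty$.

Since $\sum_k\rho_k=\infty$, there is a subsequence along which $l^k\to0$ and $x^k$ tends to some $x^*\in F$. Passing to the limit in (3.1) shows that $\nabla\pi(x^*)$ is orthogonal to $L$. Hence $x^*$ is the unique minimizer of $\pi$ over $F$. As $\pi(x^k)$ converges, every limit point of $\{x^k\}$ is a point of $F$ at which $\pi$ takes the value $\pi(x^*)$, and so it equals $x^*$. Therefore $x^k\to x^*$. □

Bonnans and Potra remark that in (ii) it suffices for $\theta_k\gamma_k$ to stay eventually below some threshold, which they do not estimate. Inequality (3.5) supplies such a threshold in terms of $n$ and $\nu$ alone.

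## 4. The restrictions in condition (i).

The bounds $\theta_k\le1$ and $\alpha\le1/4$ are not repeated in the statement of Theorem 4.13 of BP, but they belong to it. The first is imposed where the step is defined in their §2, although their displayed algorithm only asks that $\theta_k>0$. The second is the hypothesis of their Lemma 4.11, on which their proof of case (i) rests. We show that the theorem becomes false if either bound is omitted. We do not claim that $1/4$ is the largest admissible radius.

In both examples $P$ is the orthogonal projection onto a subspace $L$, and

$$Q=I-P,\qquad R=P,\qquad b=Qx^0.$$

The equation $Qu+Rv=0$ then means that $u\in L$ and $v\in L^\perp$, so (1.2) holds. The pair $(x^0,0)$ is a strictly complementary solution, and $a=-Ps^0/\tau_0$.

**EXAMPLE 4.1 (long steps).** Let $n=2$, let $L$ be spanned by $(1,-1)$, and take $x^0=(1.1,\,0.9)$, $s^0=e$ and $\tau_0=1$. At a point $(x,\tau e,\tau)$ with $x-e\in L$, the solution of (2.2) is

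$$u=\gamma(e-x),\qquad v=-(1-\gamma)\tau e.$$

With $\gamma=4/5$ and $\theta=5/2$, the new point is $(2e-x,\ \tau e/2,\ \tau/2)$. All iterates lie in $\mathscr N_{1/4}\subset\mathscr V_{3/4}$ and $\tau_k=2^{-k}$, but $x^k$ alternates between two points.

**EXAMPLE 4.2 (large radius).** Let $n=6$ and, with indices taken modulo 3, put

$$\begin{aligned}
y^0&=(191,9,61,83,109,5), & z^0&=(83,109,5,191,9,61),\\
y^1&=(9,61,191,109,5,83), & z^1&=(109,5,83,9,61,191),\\
y^2&=(61,191,9,5,83,109), & z^2&=(5,83,109,61,191,9).
\end{aligned}$$

Let $L$ be spanned by

$$y^1-y^0=26\,(-7,2,5,1,-4,3),\qquad y^2-y^1=26\,(2,5,-7,-4,3,1).$$

The vectors

$$z^1-z^0=26\,(1,-4,3,-7,2,5),\qquad z^2-z^1=26\,(-4,3,1,2,5,-7)$$

are orthogonal to $L$. Take $w^0=(y^0,z^0,\tau_0)$ with $\tau_0=5713$. For $0<t\le1$, each triplet $(y^j,tz^j,t\tau_0)$ satisfies (2.1). The components of its vector $p$ are $15853/5713$, $981/5713$ and $305/5713$, each taken twice. Hence these triplets lie in $\mathscr V_{1/20}\cap\mathscr N_4$.

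The equalities

$$83\cdot9+191\cdot26=109\cdot61-9\cdot104=5\cdot191+61\cdot78=5713$$

show that $z^jy^{j+1}+y^j(z^{j+1}-z^j)=\tau_0e$ for every $j$. Consequently the step with $\gamma=\theta=1$ leads from $(y^j,tz^j,t\tau_0)$ to $(y^{j+1},tz^{j+1},t\tau_0)$. For $\gamma=0$ the solution of (2.2) is $u=0$, $v=-s$, so the step with $\gamma=0$ and $\theta=1/2$ keeps $j$ and halves $t$.

Alternating these two steps gives a run of GIPFA in $\mathscr N_4$ with $\theta_k\le1$, in which $\tau_k\to0$ R-linearly. The sequence $\{x^k\}$ has three distinct limit points.
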